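# Global Optimality in Multivariate Gradient-based DAG Learning with Strong Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods learn a directed acyclic graph by applying a first-order solver to least squares plus an increasingly heavy acyclicity penalty. Deng et al. (2023a) proved that this homotopy reaches the global optimum for two variables with equal noise variances, and left higher dimensions open. We prove that the same procedure, with the same loss and penalty, converges to the global optimum from every initialization, for any number of variables and arbitrary noise variances, once the true edges are strong enough. The required strength is explicit, though very large. It depends on the weights only through a scale-invariant condition number, which equals one for every polytree. We also show that this dependence cannot be removed.

## 1 Introduction

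Most global guarantees for gradient methods on non-convex problems come from showing that every local minimum is a good one, as in low-rank recovery (Ge et al., 2017). This approach is unavailable for the continuous formulation of directed acyclic graph (DAG) learning introduced by Zheng et al. (2018),

$$\min_W f(W)\quad\text{subject to}\quad h(W)=0. \tag{1}$$

Here $W$ is a $d\times d$ weighted adjacency matrix, $f$ is a loss, and $h\ge0$ is a smooth function that vanishes exactly on DAGs. In practice one minimizes

$$g_\mu(W)=\mu f(W)+h(W) \tag{2}$$

along a sequence $\mu_k\to0$, starting each stage at the output of the previous one.

Deng et al. (2023a) showed that $g_\mu$ has a spurious local minimum already for $d=2$, and that warm-started gradient flow avoids it. Their proof locates the three stationary points in the plane and identifies a basin of attraction. With $d$ nodes there are $d(d-1)$ parameters and $d!$ competing orders, which raises two questions:

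- (i) *Can the stationary points of $g_\mu$ be controlled without enumerating them?*
- (ii) *For which models on more than two nodes does the unmodified homotopy reach the global optimum of (1)?*

We answer (i) by exhibiting a gap. When the true edges are strong, there is a wide interval, independent of $\mu$, that contains no critical value of $g_\mu/\mu$. Every stationary point below this interval is within $O(\mu)$ of the true DAG. The homotopy starts below the interval and cannot cross it, which yields a sufficient condition for (ii) in every dimension.

**Remark 1.** Equal-variance models can be learned in polynomial time by other means (Ghoshal and Honorio, 2018; Chen et al., 2019). Our subject is the behaviour of (2), so we keep the loss, the penalty and the solver unchanged.

### 1.1 Our Contributions

1. We prove global convergence to the global optimum for every $d$ under a minimum-signal condition (Theorem 1). The result allows unequal noise variances and a broad class of schedules. It applies to all polytrees with strong edges, to all layered networks after scaling up their weights, and to an unbounded open set of weights on every DAG (Corollary 1).
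2. We establish the gap in the critical values (Theorem 2).
3. We show that the guarantee is stable under sampling error and early stopping of each stage (Theorem 3).
4. We examine the hypotheses. In the bivariate model of Deng et al., neither a signal condition nor a limit on the speed of the schedule is needed (Proposition 1). For $d=3$, no signal condition that ignores the condition number suffices (Proposition 2).

The analysis has three steps. First, each column of a stationary point solves a ridge regression, and this bounds its entries after a change of scale. Second, the ridge penalties form a circulation on the nodes. Third, the circulation carries a bound on the loss from parents to children.

### 1.2 Related Work

**Guarantees for continuous DAG learning.** The closest work is Deng et al. (2023a). Their Theorem 1 uses a schedule that depends on the unknown edge weight. Their Corollary 1 uses a fixed schedule and a lower bound on that weight. Proposition 1 below contains both, and Theorem 1 carries the second kind of guarantee to all $d$. For general $d$, Wei et al. (2020) and Deng et al. (2023b) obtain local optimality, and Ng et al. (2022) study convergence to a feasible point. Rey et al. (2026) assume non-negative weights and use a different constraint, for which they prove favourable landscape properties and local convergence. We know of no earlier global convergence theorem for (2) with $d>2$.

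**The role of scale.** Reisach et al. (2021) observed that continuous methods do well when variances increase along the causal order, and gave a heuristic account based on gradients. Ng et al. (2024) showed by counterexamples that this ordering does not fully explain the performance. Our results identify a regime in which separation of scales provably suffices.

**Weighted least squares.** Weighted least-squares solutions are bounded uniformly over all diagonal weights (Stewart, 1989; Todd, 1990). We use a version of this fact, proved by the Cauchy–Binet argument of Ben-Tal and Teboulle (1990). Our condition number is modelled on the rescaled circuit imbalance of Dadush et al. (2020). The circulation identity is analogous to the balance laws of homogeneous neural networks (Du et al., 2018).

## 2 Preliminaries

**The multivariate model.** Let $d\ge2$ and $X=B^\top X+N$, where $B\ne0$ is acyclic. The errors $N_j$ are centered and uncorrelated, with variances $0<\sigma_j^2\le1$. The upper bound is a normalization, since multiplying $X$ by a constant only rescales $\mu$. Parents and descendants always refer to $B$. The *depth* $m$ is the number of edges on a longest directed path. The *strength* is

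$$\beta=\min_{B_{pj}\ne0}\sigma_p|B_{pj}|.$$

**The population loss.** All matrices $W$ have zero diagonal, and gradients are taken in the off-diagonal entries. We use

$$f(W)=\tfrac12\,\mathbb E\|X-W^\top X\|^2=\tfrac12\sum_j\ell_j,\qquad \ell_j=\mathbb E\Big(X_j-\sum_iW_{ij}X_i\Big)^2 .$$

This function is strongly convex because $\Sigma=\operatorname{Cov}(X)\succ0$. We write $\Phi_\mu=g_\mu/\mu=f+h/\mu$.

**The acyclicity function.** Following Wei et al. (2020), we allow

$$h(W)=\sum_{r\ge2}c_r\operatorname{Tr}\big((W\circ W)^r\big),\qquad c_r\ge0,\quad c_2,\dots,c_d>0,$$

where $\sum_r c_rt^r$ converges for all $t$. This includes $\operatorname{Tr}e^{W\circ W}-d$ (Zheng et al., 2018). It also includes the *polynomial penalty* $\operatorname{Tr}(I+W\circ W/d)^d-d$ of Yu et al. (2019), which is the one analyzed by Deng et al. (2023a).

**Balanced weights.** The function $h$ is unchanged by $W\mapsto DWD^{-1}$ for positive diagonal $D$. We measure the conditioning of $B$ up to this symmetry.

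**Definition 1.** The matrix $B$ is *$\chi$-balanced* if, for some positive diagonal $D$, any two nonzero minors of $I-DBD^{-1}$, of any orders, have absolute values within a factor $\chi$ of each other.

Every $B$ is $\chi$-balanced for some finite $\chi\ge1$. Moreover, the weights can grow while $\chi$ stays fixed. Recall that a *polytree* is a DAG whose skeleton is a forest.

**Lemma 1.**

- (a) Every weighted polytree is $1$-balanced.
- (b) Let $B^0$ be $\chi$-balanced, and let $\pi$ be an integer labelling of the nodes that increases strictly along edges. For every $t\ge1$, the matrix $B_{ij}=t^{\pi(j)-\pi(i)}B^0_{ij}$ is $\chi$-balanced, and its strength is at least $t$ times that of $B^0$.

We use two constants throughout:

$$\Gamma=\max\Big\{(4d\chi^2)^{2d},\ \max_{2\le r\le d}\frac1{c_r},\ 2\sum_r rc_r(d\chi^2)^r\Big\},\qquad \Lambda=\Gamma^{\,10d+12\cdot2^m}.$$

For the polynomial penalty, $\Gamma=(4d\chi^2)^{2d}$.

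## 3 The Homotopy and Its Convergence to the Global Optimum in Any Dimension

Let $\mathrm{GF}(g,W)$ denote the limit of the gradient flow of $g$ started at $W$. Since $g_\mu$ is analytic and coercive, this limit exists and is stationary (Łojasiewicz, 1984).

> **Algorithm 1** (Deng et al., 2023a, with a general schedule).
> **Input:** an initial matrix $W_{\rm init}$ and positive numbers $\mu_0,\mu_1,\dots$
> 1. Set $W_{\mu_0}=\mathrm{GF}(g_{\mu_0},W_{\rm init})$.
> 2. For $k\ge1$, set $W_{\mu_k}=\mathrm{GF}(g_{\mu_k},W_{\mu_{k-1}})$.

For $\gamma\in(0,1]$, call a schedule *$\gamma$-admissible* if

$$\mu_0\ge\gamma,\qquad \mu_{k+1}\ge\gamma\min\{1,\mu_k^2\},\qquad \mu_k\to0.$$

Every decreasing geometric schedule is admissible for some $\gamma$. The schedule in Algorithm 3 of Deng et al. (2023a) is $1/27$-admissible.

**Theorem 1.** Let $B$ be $\chi$-balanced, let the schedule be $\gamma$-admissible, and suppose that

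$$\beta^2\ge 8\Lambda/\gamma. \tag{3}$$

Then $B$ is the unique global minimizer of (1). For every initialization, Algorithm 1 satisfies

$$\|W_{\mu_k}-B\|_F\le L\mu_k\quad\text{for all }k,$$

where $L$ depends only on the model and on $h$. In particular, $W_{\mu_k}\to B$.

The proof is in Section 5. It applies to any solver that returns a stationary point without increasing the objective. It also applies to the penalty $-\log\det(I-W\circ W/s)$ of Bello et al. (2022), provided $s>d\chi^2$ and the solver stays in the domain of that penalty.

**Corollary 1.** Fix $d$, $h$, the noise variances and an admissible schedule. Algorithm 1 converges to the global optimum from every initialization for:

- (a) every polytree whose weights exceed, in absolute value, a threshold depending only on these fixed data;
- (b) $B=tB^0$ for all large $t$, where $B^0$ is any weighted DAG whose edges each go from one layer to the next;
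- (c) an unbounded open set of weights on any given DAG.

*Proof.* Parts (a) and (b) follow from Lemma 1, with $\pi$ the layer index in (b). For (c), view the minors of $I-B^0$ as polynomials in the edge weights. Choose $B^0$ so that none of them vanishes unless it vanishes identically. A single $\chi$ then serves on a neighbourhood of $B^0$. Apply Lemma 1(b) to this neighbourhood. ∎

Part (a) places no restriction on the signs, degrees or relative sizes of the weights. The constant $\Lambda$, however, is doubly exponential in the depth. Theorem 1 therefore describes a strong-signal regime and does not cover the weights used in typical simulations. The threshold can be much smaller for special graphs (Remark 2), and in the bivariate model it can be dropped.

**Proposition 1.** Let $d=2$, $\sigma_1=\sigma_2=1$ and $B_{12}=a\ne0$, and let $h$ be the polynomial penalty. Suppose $\mu_0\ge a^2/(4(1+a^2)^3)$, which holds whenever $\mu_0\ge1/27$. Then Algorithm 1 converges to $B$ for every initialization and every positive sequence $\mu_k\to0$.

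With three nodes, by contrast, the threshold has to depend on $\chi$.

**Proposition 2.** Let $d=3$ and let $h$ be the polynomial penalty. For every $a\ge4$, there are a unit-variance model of strength $a$, a $\frac12$-admissible schedule and an initialization for which Algorithm 1 does not converge to the global optimum.

## 4 An Analysis of the Stationary Points and Their Values

Take $D$ from Definition 1 and set

$$U=DWD^{-1},\qquad C=DBD^{-1},\qquad T=(I-C)^{-1},\qquad M=T(I-U).$$

Stationary points and objective values are unaffected by this linear change of variables. Since $\det(I-C)=1$, Jacobi's identity shows that the minors of $T$ are, up to sign, those of $I-C$. In particular, all nonzero entries of $C$ and $T$ have absolute value in $[1/\chi,\chi]$.

The $j$th residual is $\sum_k(D_j/D_k)M_{kj}N_k$. Hence

$$\ell_j=\sum_k\omega_{kj}M_{kj}^2,\qquad \omega_{kj}=\sigma_k^2D_j^2/D_k^2. \tag{4}$$

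Note that $\omega_{jj}=\sigma_j^2$, and that $\omega_{pj}C_{pj}^2\ge\beta^2$ for every parent $p$ of $j$.

For $i\ne j$ we have $\partial h/\partial U_{ij}=K_{ij}U_{ij}$, where

$$K_{ij}=2\sum_r rc_r\big[(U\circ U)^{r-1}\big]_{ji}\ge0.$$

Set $K_{jj}=0$ and define

$$\kappa_{ij}=K_{ij}/\mu,\qquad E_{ij}=\kappa_{ij}U_{ij}^2,\qquad v_j=\ell_j+\sum_iE_{ij}.$$

At a stationary point, column $j$ solves a ridge regression with weights $\kappa_{ij}$ and optimal value $v_j$. This has the following consequences. All proofs for this section are in Appendix A.

**Lemma 2.** At every stationary point of $g_\mu$:

- (a) $v_j=\sigma_j^2M_{jj}+\sum_p\kappa_{pj}C_{pj}U_{pj}\le\sigma_j^2+\sum_p\kappa_{pj}C_{pj}^2$;
- (b) $E_{ij}\le\min\{v_i,v_j\}$ and $\Phi_\mu\le\frac12\sum_jv_j$;
- (c) $|U_{ij}|\le\chi$ and $\kappa_{ij}|U_{ij}|\le\chi v_j$.

Next we relate the graph of $U$ to the true graph. Let $\theta=1/(4d\chi^2)$, and call $i\to j$ *heavy* if $|U_{ij}|\ge\theta$.

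**Lemma 3.** Suppose that $f(W)\le\beta^2/4$ and that the heavy edges form a DAG. Then every topological order of this DAG is a topological order of $B$, and there is a heavy path from each node to each of its descendants. Consequently, if $\beta^2\ge2d$, then $B$ is the unique global minimizer of (1).

The *weight* of a walk is the product of $|U_{ij}|$ over its edges. Let $\zeta$ be the largest weight of a simple directed cycle.

**Lemma 4.** If $f(W)\le\beta^2/4$ and $|U_{ij}|\le\chi$ for all $i,j$, then $K_{pj}C_{pj}^2\le\Gamma^3\zeta^2$ for all $p,j$.

Together, these lemmas bound $v_j$ by a constant times $\sqrt{V\max_pv_p}$, where $V=\max\{1,v_1,\dots,v_d\}$ and $p$ ranges over the parents of $j$, plus a term $\sqrt V$. Source nodes have $v_j\le1$. Iterating down the graph bounds $V$ by a constant times a power of $V$ smaller than one, and this produces the gap.

**Theorem 2.** Let $B$ be $\chi$-balanced, let $\mu>0$, and let $W$ be a stationary point of $g_\mu$.

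- (i) We have $\Phi_\mu(W)\le(d+\Gamma/\mu)/2$.
- (ii) If $f(W)\le\beta^2/4$, then
$$\Phi_\mu(W)\le\Lambda,\qquad h(W)\le\Lambda\min\{1,\mu^2\},\qquad \|W-B\|_F\le L\mu,$$
where $L$ depends only on the model and on $h$.

In particular, no $\Phi_\mu$ has a critical value in $(\Lambda,\beta^2/4]$.

## 5 Convergence Analysis: From exact to inexact solves

### 5.1 Exact case: Gradient flow

**Proof of Theorem 1.** Condition (3) implies $\beta^2\ge2d$, so $B$ is the unique global minimizer by Lemma 3. We show by induction that $f(W_{\mu_k})\le\beta^2/4$ for all $k$.

Whatever the initialization, Theorem 2(i) and $\mu_0\ge\gamma$ give $f(W_{\mu_0})\le\Gamma/\gamma\le\beta^2/4$.

Suppose the claim holds for $k$. Gradient flow does not increase the objective, so Theorem 2(ii) gives

$$f(W_{\mu_{k+1}})\le\Phi_{\mu_{k+1}}(W_{\mu_{k+1}})\le f(W_{\mu_k})+\frac{h(W_{\mu_k})}{\mu_{k+1}}\le\Lambda+\frac\Lambda\gamma\le\frac{\beta^2}4.$$

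This completes the induction. The last bound in Theorem 2(ii) now applies at every stage. ∎

**Remark 2.** If all true edges point to node $d$, a threshold of order $\sqrt d$ suffices. In that case $M_{pd}=C_{pd}-U_{pd}$ for $p<d$. At a stationary point with $f\le\beta^2/8$, (4) gives $|U_{pd}|\ge|C_{pd}|/2$. Lemma 2 then gives $\kappa_{pd}C_{pd}^2\le4E_{pd}\le4v_p\le4$, and hence $\Phi_\mu\le5d/2$. The same induction proves convergence when $\mu_0\ge\Gamma$, $\mu_{k+1}\ge\gamma\mu_k$, $\mu_k\to0$ and $\beta^2\ge20d/\gamma$.

### 5.2 Inexact case: Gradient descent and empirical loss

Let $\hat f$, $\hat g_\mu$ and $\hat\Phi_\mu$ be defined with a covariance estimate $\hat\Sigma$ in place of $\Sigma$.

**Theorem 3.** Let $B$ be $\chi$-balanced and assume (3). Let $\mu_0\ge\gamma$, $\gamma\mu_k\le\mu_{k+1}\le\mu_k$ and $\mu_k\to0$. For every $\eta>0$ there is $\epsilon>0$ with the following property. If $\|\hat\Sigma-\Sigma\|_F\le\epsilon$ and

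$$\|\nabla\hat g_{\mu_k}(W_k)\|_F\le\epsilon\mu_k\quad(k\ge0),\qquad \hat g_{\mu_k}(W_k)\le\hat g_{\mu_k}(W_{k-1})\quad(k\ge1),$$

then $\|W_k-B\|_F\le\eta$ whenever $\mu_k\le\epsilon$.

Warm-started gradient descent with backtracking meets both conditions after finitely many steps per stage. The proof, in Appendix B, uses compactness and gives no explicit value of $\epsilon$.

## References

- Bello, K., Aragam, B. and Ravikumar, P. (2022). DAGMA: Learning DAGs via M-matrices and a log-determinant acyclicity characterization. *NeurIPS*.
- Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106.
- Dadush, D., Huiberts, S., Natura, B. and Végh, L. A. (2020). A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *STOC*.
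- Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023a). Global optimality in bivariate gradient-based DAG learning. *NeurIPS*; arXiv:2306.17378.
- Deng, C., Bello, K., Aragam, B. and Ravikumar, P. (2023b). Optimizing NOTEARS objectives via topological swaps. *ICML*.
- Du, S. S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*.
- Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*.
- Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.
- Ng, I., Huang, B. and Zhang, K. (2024). Structure learning with continuous optimization: A sober look and beyond. *CLeaR*.
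- Ng, I., Lachapelle, S., Ke, N. R., Lacoste-Julien, S. and Zhang, K. (2022). On the convergence of continuous constrained optimization for structure learning. *AISTATS*.
- Reisach, A. G., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *NeurIPS*.
- Rey, S., Navarro, M., Segarra, S. and Mateos, G. (2026). Exploiting non-negativity in DAG structure learning. arXiv:2605.19947.
- Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38.
- Wei, D., Gao, T. and Yu, Y. (2020). DAGs with no fears: A closer look at continuous optimization for learning Bayesian networks. *NeurIPS*.
- Yu, Y., Chen, J., Gao, T. and Yu, M. (2019). DAG-GNN: DAG structure learning with graph neural networks. *ICML*.
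- Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*.

## A Technical Proofs

### A.1 Proof of Lemma 1

(a) Since the skeleton is a forest, we can choose $D$ with $D_j/D_i=|B_{ij}|$ on every edge. All entries of $I-DBD^{-1}$ then lie in $\{0,\pm1\}$. Consider the bipartite graph joining row $i$ to column $j$ when the $(i,j)$ entry is nonzero. Contracting its diagonal matching gives the skeleton, so this graph is also a forest. A forest has at most one perfect matching. Each minor therefore has at most one nonzero term, and lies in $\{0,\pm1\}$.

(b) If $D$ works for $B^0$, use the diagonal entries $t^{\pi(i)}D_i$ for $B$. The rescaled matrix is unchanged. Each edge weight has been multiplied by at least $t$. ∎

### A.2 Proof of Lemma 2

Define

$$S_j=T^\top\operatorname{diag}(\omega_{\cdot j})\,T,\qquad H_j=S_j+\operatorname{diag}(\kappa_{\cdot j}),\qquad \mathbf a_j=(I-U)e_j,\qquad \mathbf b_j=(I-C)e_j.$$

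Then $H_j\succeq S_j\succ0$, $\ell_j=\mathbf a_j^\top S_j\mathbf a_j$ and $v_j=\mathbf a_j^\top H_j\mathbf a_j$. We first bound the entries of the relevant inverses.

**Lemma 5.** Let $Z$ be the inverse of a principal submatrix of $H_j$. Then $|Z_{ki}|\le\chi Z_{ii}$ and $\kappa_{ij}Z_{ii}\le1$ for all its indices $i,k$.

*Proof.* Write $H_j=A^\top\Delta A$, where $A=\binom TI$ and $\Delta$ is diagonal and non-negative. Each nonzero minor of $A$ is, up to sign, either $1$ or a minor of $T$. Any two of them are therefore within a factor $\chi$ in absolute value.

Let $J$ index the submatrix. Cramer's rule and the Cauchy–Binet formula give

$$\frac{|Z_{ki}|}{Z_{ii}}=\frac{\big|\sum_R\Delta_R\det A_{R,J\setminus i}\,\det A_{R,J\setminus k}\big|}{\sum_R\Delta_R(\det A_{R,J\setminus i})^2},$$

where $R$ ranges over row sets of size $|J|-1$ and $\Delta_R=\prod_{r\in R}\Delta_{rr}$. Comparing term by term bounds the ratio by $\chi$. Finally, $Z_{ii}=(Ze_i)^\top(H_j)_{JJ}(Ze_i)\ge\kappa_{ij}Z_{ii}^2$. ∎

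Stationarity in column $j$ says that $(H_j\mathbf a_j)_i=0$ for $i\ne j$. Also $(\mathbf a_j)_j=1$ and $T\mathbf b_j=e_j$. Hence

$$H_j\mathbf a_j=v_je_j,\qquad (H_j\mathbf b_j)_i=\sigma_j^2T_{ji}-\kappa_{ij}C_{ij}. \tag{5}$$

(a) By (5), $v_j=\mathbf b_j^\top H_j\mathbf a_j$, and expanding gives the equality. Also by (5), $\mathbf a_j$ minimizes $\mathbf x^\top H_j\mathbf x$ subject to $\mathbf x_j=1$. So $v_j\le\mathbf b_j^\top H_j\mathbf b_j$, which is the inequality.

(b) The definition of $K$ gives

$$\sum_iE_{ij}=\frac2\mu\sum_r rc_r\big[(U\circ U)^r\big]_{jj}=\sum_kE_{jk}.$$

Thus $E$ is a circulation, and both the inflow and the outflow at $j$ are at most $v_j$. Summing over $j$ gives $\sum_{i,j}E_{ij}\ge4h/\mu$, so $\Phi_\mu\le\frac12\sum_jv_j$.

(c) Let $Z=H_j^{-1}$. By (5), $v_jZ_{jj}=1$ and $U_{ij}=-v_jZ_{ij}$ for $i\ne j$. Lemma 5 and the symmetry of $Z$ give $|Z_{ij}|\le\chi Z_{jj}$ and $\kappa_{ij}|Z_{ij}|\le\chi$. ∎

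### A.3 Proof of Lemma 3

Fix a topological order of the heavy edges, and suppose it is not a topological order of $B$. Let $j$ be the first node that precedes one of its parents, and let $F$ be the set of nodes before $j$. Then $F$ contains the parents of all its members.

Among the parents of $j$ outside $F$, choose $p$ so that none of the others is a descendant of $p$. No descendant of $p$ lies in $F$. Hence $T_{pi}=0$ for $i\in F$, and $T_{pj}=\sum_qT_{pq}C_{qj}=C_{pj}$. Every heavy edge into $j$ starts in $F$, so

$$|M_{pj}-C_{pj}|=\Big|\sum_{i\notin F}T_{pi}U_{ij}\Big|\le d\chi\theta=\frac1{4\chi}\le\frac{|C_{pj}|}4.$$

By (4), $\ell_j\ge9\beta^2/16$. This contradicts $\ell_j\le2f\le\beta^2/2$.

Now let $i$ be a descendant of $p$. If there were no heavy path from $p$ to $i$, some topological order of the heavy edges would place $i$ before $p$. We have just excluded this.

Finally, suppose $\beta^2\ge2d$, and let $W$ be acyclic with $f(W)\le f(B)\le d/2$. A topological order of $W$ is also one for its heavy edges, and hence for $B$. In this order $M$ is unit triangular. By (4), $\ell_j\ge\sigma_j^2$ for every $j$, with equality for all $j$ only if $M=I$. Therefore $W=B$. ∎

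### A.4 Proof of Lemma 4

We first record bounds that hold whenever all $|U_{ij}|\le\chi$. Let $P_{ji}$ be the largest weight of a simple path from $j$ to $i$. There are at most $d^{r-2}$ walks of length $r-1$ from $j$ to $i$. Each contains a simple path from $j$ to $i$, so its weight is at most $\chi^{r-1}\min\{1,P_{ji}\}$. Likewise, each of the at most $d^r$ closed walks of length $r$ has weight at most $\chi^r\min\{1,\zeta\}$. The definition of $\Gamma$ now gives

$$\frac{P_{ji}^2}\Gamma\le K_{ij}\le\frac{\Gamma}{d^2\chi^2}\min\{1,P_{ji}^2\},\qquad h\le\Gamma\min\{1,\zeta^2\}. \tag{6}$$

The lower bound comes from keeping only the best path.

Let $p\to j$ be a true edge. By (6), $K_{pj}C_{pj}^2\le\Gamma\min\{1,P_{jp}^2\}$. If there is a heavy cycle, then $\zeta^2\ge\theta^{2d}\ge1/\Gamma$, and the claim follows.

Otherwise Lemma 3 provides a heavy path from $p$ to $j$. Join it to the best path from $j$ to $p$. The resulting closed walk has length at most $2d$ and weight at least $\theta^dP_{jp}$. Hence $\theta^dP_{jp}\le\chi^{2d}\zeta$, so $P_{jp}^2\le\Gamma^2\zeta^2$. ∎

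### A.5 Proof of Theorem 2

By Lemma 2(c), the bounds (6) hold at $W$. Lemma 2(a) then gives $\sum_jv_j\le d+\Gamma/\mu$, and (i) follows from Lemma 2(b).

For (ii), set $V=\max\{1,v_1,\dots,v_d\}$ and $z=\zeta^2/\mu$. By the lower bound in (6),

$$E_{ij}\ge z/\Gamma\quad\text{for every edge of a simple cycle of weight }\zeta. \tag{7}$$

Thus $z\le\Gamma V$. Together with Lemma 4, this gives

$$\kappa_{pj}C_{pj}^2\le\Gamma^3z\le\Gamma^4V. \tag{8}$$

**Bounding the objective.** By (4), $\sigma_j^2|M_{jj}|\le\sigma_j\sqrt{\ell_j}\le\sqrt V$. By (8) and Lemma 2(b),

$$\kappa_{pj}|C_{pj}U_{pj}|=\sqrt{\kappa_{pj}C_{pj}^2\,E_{pj}}\le\Gamma^2\sqrt{Vv_p}.$$

Lemma 2(a) therefore yields

$$v_j\le\sqrt V\Big(1+\Gamma^2\sum_{p:\,C_{pj}\ne0}\sqrt{v_p}\Big). \tag{9}$$

Say that $j$ has level $s$ if the longest true path ending at $j$ has $s$ edges. Let $V_s$ be the maximum of $1$ and all $v_j$ of level at most $s$. Then $V_0=1$ by Lemma 2(a), and $V_m=V$. Since $1+d\Gamma^2\le\Gamma^3$, (9) gives $V_{s+1}\le\Gamma^3\sqrt{VV_s}$.

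The numbers $y_s=V_s/(\Gamma^6V)$ thus satisfy $y_{s+1}\le\sqrt{y_s}$. It follows that $\Gamma^{-6}=y_m\le(\Gamma^6V)^{-2^{-m}}$, that is,

$$V\le\Gamma^{6(2^m-1)}. \tag{10}$$

Hence $\Phi_\mu\le dV/2\le\Lambda$.

**Bounding the penalty.** We claim that

$$\zeta\le\Gamma^{5d+1}V\mu. \tag{11}$$

If $\zeta>\Gamma^{-5d}$, this follows from $\zeta^2\le\Gamma V\mu$. So assume $\zeta\le\Gamma^{-5d}$. Then $\zeta<\theta^d$, and there is no heavy cycle.

Fix $j$, and let $Z$ be the inverse of $H_j$ with row and column $j$ deleted. Subtracting the two equations in (5) gives, for $k\ne j$,

$$U_{kj}=C_{kj}+\underbrace{\sigma_j^2\sum_{i\ne j}Z_{ki}T_{ji}}_{I_1}-\underbrace{\sum_{i\ne j}Z_{ki}\kappa_{ij}C_{ij}}_{I_2}. \tag{12}$$

Only descendants $i$ of $j$ contribute to $I_1$. For these, Lemma 3 gives $P_{ji}\ge\theta^d$, so (6) gives $\kappa_{ij}\ge1/(\Gamma^2\mu)$. By Lemma 5, $|Z_{ki}|\le\chi/\kappa_{ij}$. Therefore

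$$|I_1|\le d\chi^2\Gamma^2\mu.$$

Next, (8) gives $\kappa_{ij}|C_{ij}|\le\chi\Gamma^3z$ for every $i$, and Lemma 5 gives $\kappa_{kj}|Z_{ki}|\le\chi$. Therefore

$$\kappa_{kj}\big(|C_{kj}|+|I_2|\big)\le d\chi^2\Gamma^3z.$$

Multiply (12) by $\kappa_{kj}U_{kj}$ and use $\kappa_{kj}|U_{kj}|\le\chi V$ on the term with $I_1$. For all $k\ne j$ we obtain

$$E_{kj}\le\Gamma^3V\mu+\tfrac12\Gamma^4z\,|U_{kj}|.$$

Apply this to the smallest edge of a simple cycle of weight $\zeta$. That edge has $|U_{kj}|\le\zeta^{1/d}\le\Gamma^{-5}$. By (7), $z/\Gamma\le\Gamma^3V\mu+z/(2\Gamma)$. Thus $\zeta^2\le2\Gamma^4V\mu^2$, which proves (11).

Combining (6), (10) and (11), we get $h\le\min\{\Gamma,\ \Gamma^{10d+3}V^2\mu^2\}\le\Lambda\min\{1,\mu^2\}$.

**Bounding the distance.** Here constants may depend on the model and on $h$. For all sufficiently small $\mu$, (10) and (11) give $\zeta\le\Gamma^{-5d}$ and $z=O(\mu)$. Then $I_1=O(\mu)$ and $\kappa_{ij}C_{ij}=O(\mu)$. Since $\|Z\|_{\rm op}\le1/\lambda_{\min}(S_j)$, also $I_2=O(\mu)$. So (12) gives $U-C=O(\mu)$. For the remaining $\mu$, the same bound follows from $|U_{ij}|\le\chi$. Finally, $W-B=D^{-1}(U-C)D$. ∎

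### A.6 Proof of Proposition 1

By symmetry assume $a>0$. With $x=W_{12}$ and $y=W_{21}$, we have $h=x^2y^2/2$. The flow is

$$\dot x=\mu(a-x)-xy^2,\qquad \dot y=\mu a-\big(\mu(1+a^2)+x^2\big)y.$$

Hence $\frac{d}{dt}(x-y)=(xy-\mu)(x-y)+\mu a^2y$. Variation of constants, applied first to $y$ and then to $x-y$, shows that the cone $\{x\ge y\ge0\}$ is forward invariant for every $\mu$. In particular, it contains a stationary point of each $g_\mu$.

For $\mu_0\ge a^2/(4(1+a^2)^3)$, the function $g_{\mu_0}$ has exactly one stationary point (Deng et al., 2023a, Theorem 6(v)). So $W_{\mu_0}$ lies in the cone, and so do all later iterates.

At a stationary point, $y>0$, $0<x<a$ and $(x-y)(a-x-y)=-a^2y^2<0$. Inside the cone this forces $x+y>a$, and hence $x>a/2$. Thus $y\le\mu a/x^2\le4\mu/a$ and $a-x=xy^2/\mu\le16\mu/a$. ∎

## B From Exact to Inexact Solves: Proof of Theorem 3

Call $(\hat\Sigma,\nu,W)$ an *$\epsilon$-triple* if $\|\hat\Sigma-\Sigma\|_F\le\epsilon$, $0<\nu\le\mu_0$ and $\|\nabla\hat\Phi_\nu(W)\|_F\le\epsilon$. Consider a sequence of such triples with $\epsilon\to0$. We have $\langle\nabla h(W),W\rangle\ge0$, and the losses $\hat f$ are eventually uniformly strongly convex. So the matrices $W$ are bounded. Pass to a subsequence with $W\to\bar W$ and $\nu\to\bar\nu$.

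If $\bar\nu>0$, then $\bar W$ is stationary for $g_{\bar\nu}$ and $\hat\Phi_\nu(W)\to\Phi_{\bar\nu}(\bar W)$. Theorem 2 applies to this limit.

Suppose instead that $\bar\nu=0$ and that $\hat\Phi_\nu(W)\le\beta^2/4$ along the sequence. Then $\bar W$ is acyclic, $f(\bar W)\le\beta^2/4$ and $\zeta\to0$. By Lemma 3, $\bar W$ has a path from $p$ to $j$ for each true edge $p\to j$. The walk counts of Section A.4 hold on any bounded set, with other constants. They give $h=O(\zeta^2)$, and $K_{pj}=O(\zeta^2)$ on true edges.

Approximate stationarity keeps every $\kappa_{ij}U_{ij}$ bounded, where now $\kappa=K/\nu$. Applying (7) to the smallest edge of a cycle of weight $\zeta$ gives $\zeta^2/\nu=O(\zeta^{1/d})\to0$. Hence $h/\nu\to0$, and $\kappa_{pj}\to0$ on true edges. Therefore

$$\nu^{-1}\langle\nabla h(W),W-B\rangle\ge-\sum_{p,j}\kappa_{pj}|U_{pj}C_{pj}|\to0.$$

It follows that $\langle\nabla f(\bar W),\bar W-B\rangle\le0$, so $f(\bar W)\le f(B)$ by convexity. By Lemma 3, $\bar W=B$. Also $\hat\Phi_\nu(W)\to f(B)\le\Lambda$.

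Arguing by contradiction, we conclude that for small enough $\epsilon$, every $\epsilon$-triple has three properties:

1. If $\nu=\mu_0$, then $\hat\Phi_\nu(W)\le2\Lambda/\gamma$.
2. If $\hat\Phi_\nu(W)\le\beta^2/4$, then $\hat\Phi_\nu(W)\le2\Lambda$.
3. If $\hat\Phi_\nu(W)\le\beta^2/4$ and $\nu\le\epsilon$, then $\|W-B\|_F\le\eta$.

Now $\hat\Phi_{\mu_{k+1}}\le\hat\Phi_{\mu_k}/\gamma$ and $2\Lambda/\gamma\le\beta^2/4$. The first two properties give $\hat\Phi_{\mu_k}(W_k)\le2\Lambda$ for all $k$, by induction. The third completes the proof. ∎

## C The Role of Balance: Proof of Proposition 2

For a large parameter $n$, take

$$X_1=N_1,\qquad X_2=aX_1+N_2,\qquad X_3=nX_1+n^2X_2+N_3.$$

By Lemma 3, $B$ is the unique global optimum, and it has $\ell_1=1$. We construct a run with $\ell_1\le1/2$ at the end of every stage. All implied constants depend only on $a$.

Write $q=1+a^2$ and $\lambda=1/\mu\ge1$, and let $\Phi=f+\lambda h$. Use the affine coordinates $(u,y,s,\alpha,\delta_1,\delta_2)$ given by

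$$W_{12}=u,\quad W_{32}=y/n^2,\quad W_{31}=s/n,\quad W_{21}=\alpha-ns,\quad W_{13}=n+\delta_1,\quad W_{23}=n^2+\delta_2.$$

The three residuals are

$$(1-s)X_1-\alpha X_2-\tfrac snN_3,\qquad (1-y)X_2-\big(u+\tfrac yn\big)X_1-\tfrac y{n^2}N_3,\qquad N_3-\delta_1X_1-\delta_2X_2.$$

With $\rho_1=1+\delta_1/n$ and $\rho_2=1+\delta_2/n^2$, the penalty is $h=h_u+h_y+h_s$, where

$$h_u=u^2\Big[\tfrac23(\alpha-ns)^2+\tfrac19\rho_2^2n^2s^2\Big],\qquad h_y=y^2\Big[\tfrac23\rho_2^2+\tfrac19\rho_1^2\big(s-\tfrac\alpha n\big)^2\Big],\qquad h_s=\tfrac23\rho_1^2s^2.$$

Let $L_0=(q+1)/2+1/8$. On $\{\Phi\le L_0\}$, the six coordinates and the corresponding derivatives of $f$ are $O(1)$. For large $n$ we therefore have $\rho_1,\rho_2\in[\frac12,2]$ on this set. The bracket in $h_u$ is then at least a positive constant times $\alpha^2+n^2s^2$.

**Late stages.** Consider $R_\lambda=\{\Phi\le L_0,\ \ell_1\le\frac12\}$. On this set $(s,\alpha)$ is bounded away from zero. So $\lambda h\le L_0$ implies that $u$, $y$ and $s$ are $O(\lambda^{-1/2})$. Then $\ell_2\ge q-O(\lambda^{-1/2})$ and $\ell_3\ge1$, which give $\ell_1\le\frac14+O(\lambda^{-1/2})$. For large $\lambda$, the flow therefore cannot reach $\ell_1=\frac12$, and $R_\lambda$ is forward invariant.

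At a stationary point in $R_\lambda$,

$$2\lambda h_u=-u\,\partial_uf,\qquad 2\lambda h_y=-y\,\partial_yf,\qquad 2\lambda h_s+O\big(\lambda(h_u+h_y)\big)=-s\,\partial_sf.$$

Hence $\lambda h=O(\lambda^{-1/2})$. This is the amount by which $\Phi$ increases when $\lambda$ is doubled, and these increments are summable.

We can thus fix $\lambda_*>1$, independent of all large $n$, with the following property. If the stage at $\lambda_*$ ends with $\ell_1\le\frac12$ and $\Phi\le L_0-\frac1{16}$, and $\lambda$ doubles at each later stage, then $\ell_1\le\frac12$ forever. It remains to reach such a point.

**Early stages.** Let $\lambda\in[1,\lambda_*]$. Setting $u=0$, letting $n\to\infty$ and minimizing over $\alpha,\delta_1,\delta_2$ turns $\Phi$ into

$$\psi_\lambda(s,y)=\tfrac12\Big[\frac{(1-s)^2}q+q(1-y)^2+1\Big]+\lambda\Big[\tfrac23s^2+\tfrac23y^2+\tfrac19s^2y^2\Big].$$

The stationarity equations force $(s,y)\in(0,1)^2$. On this square the Hessian is strictly diagonally dominant with positive diagonal. So $\psi_\lambda$ has a unique stationary point $(s_\lambda,y_\lambda)$, which is its global minimizer. The minimum value $\psi^*_\lambda$ is continuous and nondecreasing in $\lambda$, and

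$$\psi_\lambda^*\le\psi_\lambda(0,0)\le L_0-\tfrac18+\tfrac1{34}.$$

Let $s_0=\frac12\min_\lambda s_\lambda>0$. By compactness and coercivity, there is $\eta\in(0,\frac1{100})$ such that $\psi_\lambda(s_0,y)\ge\psi^*_\lambda+4\eta$ for all $y$ and all $\lambda\in[1,\lambda_*]$. Note that $\psi_\lambda^*+3\eta\le L_0-\frac1{16}$. For large $n$, two facts hold uniformly in $\lambda\in[1,\lambda_*]$.

1. *Every point with $s=s_0$ has $\Phi\ge\psi_\lambda^*+3\eta$.* This is immediate if $\Phi>L_0$. Otherwise $u=O(1/n)$, so $\Phi\ge\psi_\lambda(s_0,y)-o(1)$.

2. *Every stationary point with $s\ge s_0$ and $\Phi\le L_0$ has $\Phi\le\psi^*_\lambda+\eta$ and $\ell_1\le\frac12$.* Indeed, $\partial_u\Phi=0$ gives $u=O(n^{-2})$. So $h_u$ and its derivatives in the other five coordinates are $o(1)$. Any limit of such points as $n\to\infty$ therefore has optimal $\alpha,\delta_1,\delta_2$ and is stationary for the limiting $\psi_\lambda$. At this limit, $\Phi=\psi^*_\lambda$ and $\ell_1=(1-s_\lambda)^2/q\le1/17$.

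Start at $\lambda=1$ with $u=\delta_1=\delta_2=0$, $(s,y)=(s_1,y_1)$ and $\alpha=(1-s_1)a/q$. For large $n$, this point has $\Phi\le\psi_1^*+\eta$. Increase $\lambda$ to $\lambda_*$ in finitely many steps of size at most $\eta/L_0$.

Since $h\le L_0$, each step raises $\Phi$ by at most $\eta$. By induction, each stage starts with $s>s_0$ and $\Phi\le\psi_\lambda^*+2\eta$. By the first fact, the flow cannot reach $s=s_0$. By the second, it ends with $\Phi\le\psi^*_\lambda+\eta$ and $\ell_1\le\frac12$.

The stage at $\lambda_*$ thus ends at a point of the required kind, and we double $\lambda$ from then on. The resulting schedule has $\mu_0=1$, $\mu_{k+1}\ge\mu_k/2$ and $\mu_k\to0$, so it is $\frac12$-admissible. ∎
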